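# Masked Predictors and a Characterization of Euclidean Distance in Vertex Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Fisher consistency of vertex discriminant analysis (VDA) concerns unrestricted prediction functions, whereas variables are selected by linear fits. We show that for $k\ge3$ elliptical classes with positive densities, common scatter and distinct finite means, the population linear fit spans exactly Fisher's discriminant subspace. Our main result, for $k\ge4$, identifies the role of Euclidean distance. Consider coercive convex losses on $\mathbb R^{k-1}$, of at most exponential growth and with minimizing sets in general position, together with convex penalties applied to each predictor. Only functions of a single Euclidean norm are certain to use a predictor that nearly determines the class. For every other choice there are normal-mixture covariates and a tuning constant for which such a predictor receives coefficient zero, although it is unpenalized and its noise is arbitrarily small. The support vector machine of Lee, Lin and Wahba fails in the same way. Finally, take a fixed number $k\ge3$ of normal classes with moderate separation and a common covariance whose eigenvalues are bounded below. Smoothed VDA with a Euclidean penalty, followed by linear discriminant analysis on a second sample, then has excess error of order $s\log p/n$ when $s$ of the $p$ predictors are relevant.

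## 1. Introduction

Discriminant analysis is now expected to do two jobs. It should assign new cases to categories, and it should say which predictors matter. Many methods attempt both by minimizing a convex loss plus a penalty over linear functions. The usual warrant for the loss is Fisher consistency, which says that minimization over all functions yields Bayes' rule. This warrant does not transfer to linear fits [Long and Servedio (2013); Doğan, Glasmachers and Igel (2016)].

Vertex discriminant analysis [Lange and Wu (2008)] regresses the vertices of a regular simplex on the predictors under $\varepsilon$-insensitive Euclidean distance. Wu and Lange (2010) added lasso and Euclidean penalties for variable selection and proved Fisher consistency. They cautioned that their proof needs nonlinear functions, so a linear fit may still mask a class. Further selection algorithms appear in Landeros, Wu and Lange (2022). A masked class can be recovered if the $k-1$ fitted scores retain the relevant information. A masked predictor is more serious, because no rule based on the scores can restore what the fit has discarded.

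For squared error the matter is understood. Linear discriminant analysis (LDA) applied to least squares scores reproduces LDA on the original predictors [Hastie, Tibshirani and Buja (1994)], and Bing, Li and Wegkamp (2024) develop this connection for penalized regression. For general convex losses, symmetry arguments show that the fit uses no irrelevant directions [Li and Duan (1989); Li, Artemiou and Li (2011)]. They do not show that it uses all the relevant ones.

This paper makes four contributions, under conditions stated in the propositions:

(a) linear VDA recovers the whole discriminant subspace in elliptical location models;

(b) with four or more classes, freedom from masked predictors characterizes Euclidean losses and penalties within a broad class of coercive convex methods;

(c) with four or more classes, the Fisher consistent machine of Lee, Lin and Wahba (2004) can ignore an almost perfect predictor;

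(d) in the sparse normal model, smoothed VDA followed by LDA has excess error of order $s\log p/n$.

Result (b) rests on the Blaschke–Kakutani characterization of ellipsoids. Durier (1994) gives related characterizations of inner product spaces through the Fermat–Weber problem.

Section 2 fixes notation. Sections 3 through 5 state the results, and Section 6 discusses their limits. Proofs are collected in the Appendix.

## 2. Linear vertex discriminant analysis

### 2.1. Loss and penalty

Let $v_1,\dots,v_k$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^d$, where $d=k-1$. A random case has class $J$, indicator $Y=v_J$ and predictor vector $X\in\mathbb R^p$. Write $\pi_j=\Pr(J=j)>0$ and $p_j(x)=\Pr(J=j\mid X=x)$. Half the edge length of the simplex is $\varepsilon_{\max}=\frac12\sqrt{2k/(k-1)}$.

A linear fit $f(x)=Ax+b$ has residual $r=f(X)-Y$ and loss $g(r)=\varphi(\|r\|)$. We consider two kinds of VDA loss.

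* The *kinked* loss has $\varphi(y)=\max\{y-\varepsilon,0\}$ with $0<\varepsilon\le\varepsilon_{\max}$.
* A *smooth* loss has $\varphi$ convex and twice continuously differentiable, with $0\le\varphi'\le1$ and $\varphi''$ bounded. It vanishes exactly on $[0,\varepsilon]$, where $0<\varepsilon<\varepsilon_{\max}$.

The quartic modification used for computation by Wu and Lange (2010) is smooth in this sense. The *dead zone* $D_j$ is the closed ball of radius $\varepsilon$ about $v_j$. Column $a_l$ of $A$ contains the slopes of predictor $l$. The ridge, Euclidean and lasso penalties sum $\|a_l\|^2$, $\|a_l\|$ and $\|a_l\|_1$, respectively.

### 2.2. A toy example

Suppose an extra predictor $U=t_J$ is a nonconstant function of the class. Since the vertices are affinely independent, there are a scalar $\tau$, a scalar $\gamma>0$ and a unit vector $u$ with
$$t_j=\tau+\gamma\,u^\top v_j\qquad(1\le j\le k).\tag{2.1}$$
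The function $f-u[u^\top f-(U-\tau)/\gamma]$ is again a linear fit. Its residual is $(I-uu^\top)r$, and its old columns are $(I-uu^\top)a_l$. Orthogonal projection lengthens no vector, so this use of $U$ raises neither a Euclidean loss nor a Euclidean penalty on the old columns. The argument resembles the projection onto the simplex in the consistency proof of Wu and Lange (2010).

## 3. Fisher consistency of variable selection

The conclusion of the toy example survives noise of any size. Let $\psi$ be nondecreasing and $\lambda\ge0$, and consider
$$\mathrm E\,g(AX+wU+b-Y)+\lambda\sum_l\psi(\|a_l\|).\tag{3.1}$$
The coefficient $w\in\mathbb R^d$ is left unpenalized, so that masking is not confused with ordinary thresholding.

**Proposition 1.** *Let $k\ge3$, and let $X$ have a finite mean and a positive density in each class. Let $U=t_J+\xi$, where $\xi$ is integrable and $\mathrm E(\xi\mid X,J)=0$. Suppose the $t_j$ are not all equal and, for the kinked loss, that no $k-1$ of them are equal. Then no minimizer of (3.1) has $w=0$.*

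Now consider the elliptical location model
$$X=\mu_J+\Sigma^{1/2}Z.\tag{3.2}$$
Here $\Sigma$ is positive definite, and $Z$ is independent of $J$, is spherically symmetric, and has a finite mean and a positive density. Fisher's discriminant subspace is the span of the vectors $\beta_j=\Sigma^{-1}(\mu_j-\mu_1)$. Call predictor $l$ *relevant* if $\beta_{jl}\ne0$ for some $j$.

**Proposition 2.** *Assume (3.2) and $k\ge3$. For the kinked loss, assume that no $k-1$ of the means coincide. For every $\lambda\ge0$, the function*
$$\mathrm E\,g(AX+b-Y)+\lambda\operatorname{tr}(A\Sigma A^\top)$$
*attains its minimum, and at every minimizer the row space of $A$ equals Fisher's discriminant subspace. In particular, $a_l\ne0$ exactly when predictor $l$ is relevant.*

For normal classes, $\log[p_j(x)/p_1(x)]$ equals $\beta_j^\top x$ plus a constant. The VDA scores therefore determine all the class probabilities. This remains true under any amount of the stated shrinkage, which is ordinary ridge shrinkage when $\Sigma$ is a multiple of the identity. The kink does require care. With two classes a kinked loss can prefer a constant fit although the means differ, a degeneracy known for support vector machines [Rifkin, Pontil and Verri (1999)].

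## 4. Characterization of Euclidean losses and penalties

We now allow a separate convex loss $L_j:\mathbb R^d\to[0,\infty)$ for each class, with $L_j(z)\le Ce^{C\|z\|}$ for some $C$. The penalty $\rho:\mathbb R^d\to[0,\infty)$ is any convex function. Fix any positive class probabilities.

Call $X$ *regular* if its distribution in each class is a finite mixture of nonsingular normal distributions. Call $U_\sigma=t_J+\sigma\xi$ *decisive* if the $t_j$ are distinct and $\xi$ is standard normal and independent of $(X,J)$. The Bayes error based on $U_\sigma$ alone tends to zero with $\sigma$. Consider
$$\mathrm E\,L_J(AX+wU_\sigma+b)+\lambda\sum_l\rho(a_l).\tag{4.1}$$
We say that the method *masks a decisive predictor* if there are a regular $X$, distinct $t_j$ and $\lambda\ge0$ such that, for every $\sigma>0$, the minimum of (4.1) is attained and every minimizer has $w=0$. The error of any rule based on the fit then stays bounded away from zero as $\sigma\to0$.

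A loss is *coercive* if $L_j(z)\to\infty$ as $\|z\|\to\infty$ for every $j$. Let $D_j$ be the set of minimizers of $L_j$. These zones are in *general position* if one of the following holds.

(I) No hyperplane meets all $k$ zones.

(II) $L_j(z)=\varphi(\nu(z-v_j))$ for a nondecreasing $\varphi$ and a strictly convex norm $\nu$, no point lies in three zones, and no line contains $k$ distinct points, one from each zone.

Condition (I) holds whenever $v_j$ is the unique minimizer of $L_j$. Every VDA loss satisfies (II) when $k\ge4$, as checked in Section A.3.

**Proposition 3.** *Let $k\ge4$, and suppose the loss is coercive with zones in general position. The method masks no decisive predictor if and only if there are a norm $\|\cdot\|_Q$ derived from an inner product, points $c_j$, and nondecreasing functions $\varphi_j$ and $\psi$ such that*
$$L_j(z)=\varphi_j(\|z-c_j\|_Q)\quad(1\le j\le k),\qquad \rho(a)=\psi(\|a\|_Q).\tag{4.2}$$
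*Under (4.2), for every regular $X$, distinct $t_j$ and $\lambda\ge0$, all minimizers have $w\ne0$ once $\sigma$ is small. If (4.2) fails, masking occurs with $p=k-1$. If the losses themselves have no such representation, it occurs with $\lambda=0$.*

Thus, for $k\ge4$, regression on the vertices can mask a decisive predictor under $\ell_q$ distance with $q\ne2$ or under coordinatewise Huber loss. VDA can do so under the lasso penalty or a mixture of the lasso and Euclidean penalties. It cannot under the ridge or Euclidean penalty.

The method of proof also applies to the loss of Lee, Lin and Wahba (2004), which is not coercive. On the $d$-dimensional space $\{z\in\mathbb R^k:\sum_iz_i=0\}$, it is
$$L_j(z)=\sum_{i\ne j}\Big(z_i+\frac1{k-1}\Big)_+.\tag{4.3}$$

**Proposition 4.** *Let $k\ge4$. For every choice of distinct $t_1,\dots,t_k$, the loss (4.3) masks $U_\sigma$ with $\lambda=0$ and some regular $X\in\mathbb R^{k-1}$.*

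## 5. High-dimensional data

Proposition 2 suggests a procedure in two steps. First, use $n$ independent training cases to minimize
$$\frac1n\sum_{i=1}^ng(Ax_i+b-y_i)+\lambda\sum_{l=1}^p\|a_l\|.\tag{5.1}$$
Second, compute the fitted scores of $n$ further independent cases and apply ordinary LDA to them, working within the affine range of the fit.

**Proposition 5.** *Let $k\ge3$ and $p\ge2$, let the loss be smooth, and let class $j$ have distribution $N(\mu_j,\Sigma)$. Suppose that $s$ predictors are relevant and that, for positive constants $\pi_0,\Delta_0,\Delta_1,\kappa$,*

* *every $\pi_j$ is at least $\pi_0$;*
* *the Mahalanobis distance between any two classes lies in $[\Delta_0,\Delta_1]$;*
* *the diagonal entries of $\Sigma$ are at most $1$, and its eigenvalues are at least $\kappa$.*

*There is a constant $C$, depending only on $k,\varphi,\pi_0,\Delta_0,\Delta_1,\kappa$, with the following property. If $\lambda=\alpha\sqrt{\log p/n}$ with $\alpha\ge1$ and $s\lambda^2\le1/C$, then with probability at least $1-C/\alpha$:*

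*(a) the first step selects every predictor with $\max_j|\beta_{jl}|>C\sqrt s\,\lambda$;*

*(b) the error of the final classifier exceeds the Bayes error by at most $Cs\lambda^2$.*

The order $s\log p/n$ is the one that Cai and Zhang (2019) showed to be minimax for two classes. The new point is that VDA attains it, although its loss is neither quadratic nor a likelihood.

## 6. Discussion

Euclidean distance and Euclidean penalties are natural on grounds of symmetry. Proposition 3 shows that, within its class of methods, they are forced by a weak statistical requirement, namely that an almost perfect predictor should not be ignored.

The characterization has real limits. With three classes, every line through the origin of a strictly convex normed plane admits a projection that strictly shortens all vectors off the line. The argument of Section 2.2 then works for non-Euclidean distances, so the condition $k\ge4$ is needed. Coercivity is also needed. Multinomial logistic regression cannot mask a decisive predictor, because that predictor alone drives its loss to zero as $\sigma\to0$. We have not classified the noncoercive losses.

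The masking distributions solve a finite system of moment equations, and we do not claim that they are typical. Finally, the positive results concern the information in the fitted scores. They do not say that assignment to the nearest vertex is Bayes' rule, which is why Section 5 includes a second step.

## Appendix: Proofs

### A.1. Proof of Propositions 1 and 2

Put $\omega(y)=\varphi'(y)/y>0$ for $y>\varepsilon$ and $\omega(y)=0$ otherwise. Then $\nabla g(r)=\omega(\|r\|)r$ wherever $g$ is differentiable. We will use the following fact repeatedly.

(S) *If $z$ lies in at most one dead zone, then the vectors $z-v_j$ with $z\notin D_j$ span $\mathbb R^d$.*

This is clear if $z$ lies in no zone. If $z\in D_m$, then $z$ is off the hyperplane through the other vertices, because that hyperplane lies at distance $k/(k-1)>\varepsilon_{\max}$ from $v_m$.

**Lemma 1.** *Let $k\ge3$, let $X$ be as in Proposition 1, and put $f=AX+b$. Let $U=t_J+\xi$, where $\xi$ is integrable and $\mathrm E(\xi\mid f,J)=0$. Suppose the $t_j$ are not all equal. If the loss is kinked and $A=0$, suppose no $k-1$ of them are equal. Then there is a random vector*
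$$h=\gamma uu^\top f+c+wU,\qquad\gamma\ge0,\quad\|u\|=1,$$
*for which $\mathrm E\,g(r-\theta h)$ has negative right derivative at $\theta=0$.*

*Proof.* Because $g$ is Lipschitz, directional derivatives pass under the expectation.

*Case a: the loss is smooth, or $\|r\|\neq\varepsilon$ almost surely.* All $p_j(X)$ are positive, so $f$ almost surely lies in at most one zone. With the notation of (2.1), take
$$h=u(\gamma u^\top f+\tau-U)=u(\gamma u^\top r-\xi).$$
The noise contributes nothing to the derivative, which equals
$$-\gamma\,\mathrm E[\omega(\|r\|)(u^\top r)^2]=-\gamma\,\mathrm E\sum_jp_j(X)\,\omega(\|f-v_j\|)\,[u^\top(f-v_j)]^2.\tag{A.1}$$
This is negative by (S).

*Case b: the loss is kinked and $\Pr(\|r\|=\varepsilon)>0$.* If $A\ne0$, the polynomial $\|Ax+b-v_j\|^2-\varepsilon^2$ is nonconstant and vanishes only on a null set. Hence $A=0$, and $b$ lies on the boundary of some $D_m$.

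Suppose $b$ also lies in a second zone. It is then the midpoint of an edge. Move $b$ toward the centroid of the remaining $k-2$ vertices. This direction is tangent to both zones and shortens the distance to each remaining vertex at first order. A constant $h$ therefore suffices.

Otherwise put $n_j=(b-v_j)/\|b-v_j\|$, and take $h=w(U-\tau)$ with $w\perp n_m$ and $\tau$ arbitrary. Class $m$ contributes nothing at first order, and the derivative is
$$-\sum_{j\ne m}\pi_j(t_j-\tau)\,w^\top n_j.$$
Suppose this vanished for all such $w$ and $\tau$. Then $(\pi_j)_{j\ne m}$ and $(\pi_jt_j)_{j\ne m}$ would both be linear relations among the projections of the $n_j$ onto $n_m^\perp$. These $k-1$ projections span a space of dimension $k-2$, so the two relations would be proportional. The $t_j$ with $j\ne m$ would then be equal, contrary to assumption. Some derivative is therefore nonzero, and replacing $w$ by $-w$ if necessary makes it negative. ∎

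Passing from $f$ to $f-\theta h$ multiplies each $a_l$ by $I-\theta\gamma uu^\top$. For small $\theta>0$ this lengthens no column, and Proposition 1 follows.

For Proposition 2, an affine change of predictors lets us take $\Sigma=I$ and $\mu_1=0$. The discriminant subspace becomes $V=\operatorname{span}\{\mu_j\}$, and the penalty becomes $\lambda\|A\|_F^2$. A minimizer $(A,b)$ exists because $g$ grows linearly and $\mathrm E\|AX+b\|$ is a norm in $(A,b)$.

The first half of the argument follows the idea of Li and Duan (1989). Let $O$ be the reflection that fixes $V$ and negates $V^\perp$. It preserves the law of $(X,J)$, so $(AO,b)$ is also a minimizer. The expected loss is then affine between the two minimizers. By positivity of the density and continuity, $g(\cdot-v_j)$ is affine on the segment from $AOx+b$ to $Ax+b$ for every $x$. For $x\in V^\perp$, this segment joins $b-Ax$ to $b+Ax$. Scaling $x$ contradicts coercivity unless $Ax=0$. Thus the row space lies in $V$.

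If the row space is smaller than $V$, choose a unit vector $e\in V$ with $Ae=0$. If $A=0$, choose $e$ so that it also separates all unequal means. Put $U=e^\top X$, $t_j=e^\top\mu_j$ and $\xi=e^\top Z$. The $t_j$ are not all equal. Reflecting $Z$ across $e^\perp$ preserves $(f,J)$ and negates $\xi$, so Lemma 1 applies. The fit $f-\theta h$ has slope matrix
$$(I-\theta\gamma uu^\top)A-\theta we^\top.$$
Because $Ae=0$, its squared Frobenius norm is at most $\|A\|_F^2+\theta^2\|w\|^2$ for small $\theta>0$. The loss falls at first order while the penalty rises at most at second order. This contradicts minimality. ∎

### A.2. Descent fields

This section does not assume coercivity. A *field* $F=(F_1,\dots,F_k)$ is a list of affine maps from $\mathbb R^d$ to itself. It is a *descent field* if $\nabla L_j(z)^\top F_j(z)\ge0$ for every $j$ and every point $z$ at which $L_j$ is differentiable.

A finite convex function is differentiable almost everywhere, its gradient is continuous where defined, and its subgradients are convex combinations of limits of gradients [Rockafellar (1970), Theorems 25.5 and 25.6]. Hence an inequality $\nabla L_j^\top F_j\ge\eta_j$ at all points of differentiability extends to all subgradients. Along every solution of $z'=-F_j(z)$ it gives
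$$L_j(z(\theta))\le L_j(z(0))-\eta_j\theta\qquad(\theta\ge0).\tag{A.2}$$
In particular, the flow of a descent field maps each sublevel set of $L_j$ into itself.

**Lemma 2.** *Let $\mathcal F$ be a linear space of fields and $\Lambda$ a linear functional on it. Suppose $\mathcal F$ contains no nonzero descent field with $\Lambda(F)\ge0$. Then there are a regular $Z\in\mathbb R^d$ and $\lambda>0$ such that, with the prescribed class probabilities,*
$$\mathrm E[\nabla L_J(Z)^\top F_J(Z)]+\lambda\Lambda(F)=0\qquad(F\in\mathcal F).\tag{A.3}$$

*Proof.* Consider the finite-dimensional space of pairs $(F,\eta)$ with $F\in\mathcal F$, $\eta\in\mathbb R^k$ and $\sum_j\pi_j\eta_j=0$. In its dual, form the convex cone generated by $\Lambda$ and the functionals
$$T_{j,N}(F,\eta)=\int\nabla L_j^\top F_j\,dN-\eta_j,$$
where $N$ ranges over nonsingular normal distributions. The integrals exist because convexity transfers the growth bound from $L_j$ to its gradient.

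If the cone is not the whole dual space, some $(F,\eta)\ne0$ makes every generator nonnegative. Shrinking $N$ to a point of differentiability gives $\nabla L_j^\top F_j\ge\eta_j$ there. Since $L_j\ge0$, inequality (A.2) forces $\eta_j\le0$ for all $j$, and hence $\eta=0$. Then $F$ is a nonzero descent field with $\Lambda(F)\ge0$, a contradiction.

The cone therefore contains $-\Lambda-\sum_jT_{j,N(0,I)}$. This yields a vanishing finite combination of generators, with positive weights, that involves $\Lambda$ and every class. Scale it so that the normal components have total weight one. The coefficients of $\eta$ show that class $j$ has weight $\pi_j$. The coefficients of $F$ give (A.3). ∎

For $t\in\mathbb R^k$, let $\mathcal F_t$ be the space of fields
$$F_j(z)=Mz+b-t_jw\tag{A.4}$$
with arbitrary $M$, $b$ and $w$.

**Lemma 3.** *Suppose there is no $w\ne0$ such that all $L_j$ are affine on every line parallel to $w$. Let $t$ have distinct entries.*

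*(a) If $\mathcal F_t$ contains no nonzero descent field, then $U_\sigma$ is masked with $p=d$ and $\lambda=0$.*

*(b) Suppose $\rho$ is differentiable at linearly independent points $a_1,\dots,a_d$, and*
$$\Lambda(F)=\sum_l\nabla\rho(a_l)^\top Ma_l$$
*is negative for every nonzero descent field in $\mathcal F_t$. Then $U_\sigma$ is masked with $p=d$ and some $\lambda>0$.*

*Proof.* In case (a), apply Lemma 2 with $\Lambda=0$, and then set $A=I$ and $\lambda=0$. In case (b), apply it with the stated $\Lambda$, and set $A=(a_1,\dots,a_d)$. In both cases let $X=A^{-1}Z$.

Any other parameter value has slopes $A+MA$, intercept $b$ and coefficient $-w$ for some $M,b,w$. The noise $\xi$ is independent with mean zero. By the gradient inequality, the objective there exceeds its value at the fit $AX$ by at least the left side of (A.3). Hence $AX$ is optimal for every $\sigma$.

Let $A'X+w'U_\sigma+b'$ be another optimal fit. The vector $(X,U_\sigma)$ has a positive density in each class. As in Section A.1, every $L_j$ is affine on the segment from $Ax$ to $A'x+w'y+b'$, for all $x$ and $y$. Fix $z=Ax$ and $T>0$, and let $y\to\infty$. The initial fraction $T/y$ of this segment converges to $[z,z+Tw']$, so $L_j$ is affine there too. Since $z$ and $T$ are arbitrary, $w'=0$. ∎

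### A.3. Proof of Proposition 3

We use the following classical theorem [Kakutani (1939); for this form, James (1947)].

**Blaschke–Kakutani theorem.** *A norm on a real space of finite dimension at least three derives from an inner product if every hyperplane through the origin is the range of a linear projection of norm one.*

Applied to the dual norm, it gives the same conclusion when every line through the origin is the kernel of a projection of norm one.

**Lemma 4.** *Let the loss be coercive, and let $F$ be a nonzero descent field of the form (A.4). Assume (I), or assume (II) and that the $t_j$ are distinct. Then there are affinely independent points $z_j\in D_j$ and a vector $u$ with $u^\top w>0$ such that*
$$u^\top(z_i-z_j)=t_i-t_j,\qquad F_j(z)=w\,u^\top(z-z_j).$$
*Under (II) one can take $z_j=v_j$. The affine projections $P_jz=z-F_j(z)/(u^\top w)$ satisfy $L_j\circ P_j\le L_j$.*

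*Proof.* The flow of $-F_j$ preserves the compact convex set $D_j$. Along a trajectory in $D_j$, the average of $F_j$ over $[0,T]$ is $[z(0)-z(T)]/T$, which tends to zero. Since $F_j$ is affine, a limit point $z_j\in D_j$ of the time averages of the trajectory satisfies $F_j(z_j)=0$. Under (I), these points are affinely independent.

Under (II), suppose $M$ is invertible. The points $z_j=M^{-1}(t_jw-b)$ are then either all equal or distinct and collinear, and (II) excludes both possibilities. So $M$ is singular. Take a sublevel set of $L_j$ that is a $\nu$-ball of radius $R>0$, and choose $x\in\ker M$ with $\nu(x)=R$. If the flow carries $v_j$ to $v_j+e$, it carries $v_j\pm x$ to $v_j+e\pm x$. Thus $\nu(x\pm e)\le\nu(x)$, and strict convexity gives $e=0$. Hence $F_j(v_j)=0$, and we take $z_j=v_j$.

In both cases $M(z_i-z_j)=(t_i-t_j)w$. Affine independence gives $M=wu^\top$ with $u$ as stated, and both vectors are nonzero because $F\ne0$. Along the flow, $u^\top(z-z_j)$ is multiplied by $e^{-\theta u^\top w}$. If $u^\top w\le0$, some trajectories are unbounded, contrary to coercivity. Therefore $u^\top w>0$. The trajectory from $z$ converges to $P_jz$, which gives $L_j(P_jz)\le L_j(z)$. ∎

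*Necessity for the loss.* Assume that no decisive predictor is masked with $p=d$ and $\lambda=0$. By Lemma 3(a), $\mathcal F_t$ contains a nonzero descent field whenever the $t_j$ are distinct.

*Case a: condition (II) holds.* Lemma 4 supplies a projection of $\nu$-norm one onto $u^\perp$ whenever the numbers $u^\top v_j$ are distinct. Such vectors $u$ are dense, and projections of norm one form a compact set. Every hyperplane through the origin is therefore the range of such a projection. Since $d\ge3$, the norm $\nu$ derives from an inner product.

*Case b: condition (I) holds.* Normalizing $(M,b,w)$ and passing to limits shows that $\mathcal F_t$ contains a nonzero descent field for every nonconstant $t$. For any such field and any regular $Z$,
$$\mathrm E[\nabla L_J(Z)^\top F_J(Z)]>0.\tag{A.5}$$
Indeed, convexity gives
$$\nabla L_j(z)^\top F_j(z)\ge(u^\top w)\,[L_j(z)-L_j(P_jz)].$$
The right side is continuous and nonnegative, and it is positive far enough along the direction $w$.

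We claim that every $w\ne0$ occurs in some nonzero descent field. Fix $w$, and consider the linear space of fields (A.4) with $M,b,t$ arbitrary. If it contains no nonzero descent field, Lemma 2 with $\Lambda=0$ gives a regular $Z$ satisfying (A.3) on this space. The $k$ vectors $G_j=\mathrm E[\nabla L_j(Z)1_{\{J=j\}}]$ are then orthogonal to $w$, so they lie in a space of dimension $k-2$. Hence $\sum_jt_jG_j=0$ for some nonconstant $t$. The terms involving $M$ and $b$ already vanish, so the expectation in (A.5) is zero throughout $\mathcal F_t$. This contradiction proves the claim.

For each $w\ne0$, fix projections $P_j$ along $w$ from Lemma 4. Their common linear part $\Pi_w$ has kernel $\mathbb Rw$. Let $K=\{L_j\le\ell\}$ with $\ell>\min L_j$. This convex body satisfies $P_jK\subset K$, and hence $\Pi_w(K-K)\subset K-K$. By the dual form of the Blaschke–Kakutani theorem, $K-K$ is an ellipsoid.

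Choose linear coordinates in which one of these ellipsoids is a round ball. Every $\Pi_w$ is then an orthogonal projection. Thus $P_j$ is the orthogonal projection onto a hyperplane $\{z:w^\top z=\tau_j(w)\}$.

Return to an arbitrary $K$. Because $K-K$ is strictly convex, each $n\ne0$ has a unique maximizer $x(n)$ of $n^\top x$ over $K$. If $w\perp n$, then $P_jx(n)$ is also a maximizer. Hence
$$w^\top x(n)=\tau_j(w)\qquad\text{whenever }w\perp n.$$
With $\tau_j(0)=0$, the function $\tau_j$ is therefore linear on every hyperplane through the origin. Since $d\ge3$, any two vectors lie in such a hyperplane. It follows that $\tau_j(w)=w^\top c_j$ for a point $c_j$ that does not depend on the level $\ell$.

Consequently, $x(n)-c_j$ is parallel to $n$. This vector is the gradient at $n$ of the support function of $K-c_j$. The support function is thus constant on the unit sphere, so $K$ is a ball centered at $c_j$. As $j$ and $\ell$ were arbitrary, the losses have the form (4.2).

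*Necessity for the penalty.* Suppose the losses have the form (4.2), and choose coordinates in which $\|\cdot\|_Q$ is the standard norm. The centers $c_j$ are affinely independent by general position.

An affine projection onto a hyperplane that maps a ball into itself is orthogonal and fixes the center of the ball. So if the numbers $t_j=u^\top c_j$ are distinct, Lemma 4 shows that every nonzero descent field in $\mathcal F_t$ has $M$ equal to a positive multiple of $uu^\top$.

Suppose $\rho$ is not rotation invariant. There is then a point of differentiability $x$ at which $x$ and $\nabla\rho(x)$ are linearly independent. Otherwise $\nabla\rho(x)^\top Sx=0$ for all skew-symmetric $S$, and the argument of (A.2) would make $\rho$ constant along rotations.

Choose $u$ with $(u^\top x)(u^\top\nabla\rho(x))<0$ and with the numbers $u^\top c_j$ distinct. The same inequality holds at all nearby points of differentiability. Choose linearly independent $a_1,\dots,a_d$ among them. Lemma 3(b) now shows that a decisive predictor is masked. A method that masks none must therefore have $\rho$ rotation invariant, and convexity makes $\rho$ a nondecreasing function of the norm.

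*Sufficiency.* Assume (4.2) in the same coordinates, and write $t_j=\tau+\gamma u^\top c_j$ with $\|u\|=1$ and $\gamma>0$. Let $f$ minimize (4.1) subject to $w=0$. This constrained minimum is attained and does not depend on $\sigma$. Put
$$f_\sigma=f-u[u^\top f-(U_\sigma-\tau)/\gamma].$$
Its penalty is no larger than that of $f$, and $f_0-c_J=(I-uu^\top)(f-c_J)$.

For every $z$ there is a class $j$ with $z\notin D_j$ and $u^\top z\ne u^\top c_j$. Under (I), the contrary would give a hyperplane meeting every zone. Under (II), at most two classes violate the first requirement and at most one violates the second, while $k\ge4$.

The projection strictly lowers the loss of this class and raises the loss of no class. All $p_j(X)$ are positive, so $f_0$ is strictly better than $f$. By continuity, the same is true of $f_\sigma$ for small $\sigma$. ∎

*VDA satisfies (II).* Two dead zones can meet only at the midpoint of an edge, so no point lies in three. Consider a line $c+\mathbb Ru$ with $\|u\|=1$ and $c\perp u$. Since $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=\frac k{k-1}I$, the squared distances from the vertices to the line sum to
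$$\frac{k(k-2)}{k-1}+k\|c\|^2.$$
If the line meets all the zones, this sum is at most $k\varepsilon_{\max}^2=k^2/[2(k-1)]$, which is impossible for $k>4$. For $k=4$ it forces $c=0$ and tangency to every ball at one of the two points $\pm u/\sqrt3$. The line then contains only two points of the zones.

### A.4. Proof of Proposition 4

After a translation and rescaling, the loss is $\sum_{i\ne j}(y_i)_+$ on the hyperplane $\sum_iy_i=1$. Every nonzero direction crosses a kink of some $L_j$, so Lemma 3(a) applies once we show that every descent field in $\mathcal F_t$ vanishes.

Number the classes so that $t_1<\dots<t_k$. Let $e_m$ be the $m$th coordinate vector, and put $x^m=F_m(e_m)$. The coordinates of $x^m$ and of $w$ sum to zero, and $F_j(e_m)=x^m+(t_m-t_j)w$.

At $e_m$, the directional derivative of $L_j$ along $-F_j(e_m)$ is nonpositive. For $j=m$, this says that $x^m_i\ge0$ for all $i\ne m$. Hence $x^m_m\le0$, with equality only if $x^m=0$. For $j\ne m$, it says that
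$$x^m_m+(t_m-t_j)w_m\ \ge\ \sum_{i\ne j,m}\big(-x^m_i-(t_m-t_j)w_i\big)_+\ \ge\ 0.\tag{A.6}$$
In particular, $(t_m-t_j)w_m\ge0$.

If $1<m<k$, the difference $t_m-t_j$ takes both signs. Thus $w_m=0$, and (A.6) gives $x^m=0$. We also have $w_k\ge0$ and $w_1=-w_k$. Now take $m=2$ and $j=3$. Because $k\ge4$, the sum in (A.6) includes $i=k$, and therefore $0\ge((t_3-t_2)w_k)_+$. Hence $w=0$.

Inequality (A.6) now gives $x^m=0$ for every $m$. The maps $F_j$ coincide and vanish at an affine basis, so $F=0$. ∎

### A.5. Proof of Proposition 5

The positive constants $c$ and $C$ depend only on the quantities listed in the proposition. For affine maps $f$ and $h$, put
$$R(f)=\mathrm E\,g(f(X)-Y),\qquad\|h\|_2^2=\mathrm E\|h(X)\|^2.$$
Let $f^*$ minimize $R$, and write $\delta(f)=R(f)-R(f^*)$. By Proposition 2, $f^*$ uses only the set $S$ of relevant predictors.

*Curvature.* A normal vector $G$ with any mean satisfies $\mathrm E\|G\|^4\le3(\mathrm E\|G\|^2)^2$. Hence
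$$\mathrm E\|h(X)\|^4\le(3/\pi_0)\|h\|_2^4.\tag{A.7}$$
Hölder's inequality then gives $\|h\|_2\le C\,\mathrm E\|h(X)\|$. Since $g$ grows linearly, $\delta(f)\le1$ implies $\|f\|_2\le B$ for a constant $B$.

Suppose $\|f\|_2\le B+1$. In each class, the log odds are normal with bounded means and variances. For a sufficiently large constant $K$, the event
$$\mathcal E=\{\|f(X)\|\le K,\ \min_jp_j(X)\ge1/K\}$$
therefore has probability at least $1-\pi_0/12$. By (A.7) and the Cauchy–Schwarz inequality, $\mathrm E[\|h(X)\|^21_{\mathcal E}]\ge\|h\|_2^2/2$.

The matrices
$$\sum_j\omega(\|z-v_j\|)(z-v_j)(z-v_j)^\top\qquad\text{and}\qquad\sum_j\nabla^2g(z-v_j)$$
are continuous in $z$ and positive definite by (S). For the second, use $\nabla^2g(r)\succeq\omega(\|r\|)(I-rr^\top/\|r\|^2)$ and $d\ge2$, as in the strict convexity argument of Wu and Lange (2010). Both matrices are at least $cI$ on $\{\|z\|\le K\}$. Restricting expectations to $\mathcal E$ gives, for every unit vector $u$,
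$$\mathrm E[\omega(\|r\|)(u^\top r)^2]\ge c,\qquad\mathrm E[h^\top\nabla^2g(r)h]\ge c\|h\|_2^2.\tag{A.8}$$
Taylor's formula for $\|h\|_2\le1$, and convexity beyond that range, give a constant $c_0>0$ with
$$\delta(f^*+h)\ge c_0\min\{\|h\|_2^2,\|h\|_2\}.\tag{A.9}$$

*Directions lost by an approximate minimizer.* Use coordinates with $\Sigma=I$ and $\mu_1=0$. Suppose $\delta(f)\le1$, and let $e$ be a unit vector with $Ae=0$. Write $e^\top\mu_j=\tau+\gamma u^\top v_j$, where $\|u\|=1$ and $0\le\gamma\le C$. The affine map
$$h(x)=u[\gamma u^\top f(x)+\tau-e^\top x]$$
has $\|h\|_2\le C$. By (A.1), (A.8) and the boundedness of $\nabla^2g$,
$$R(f-\theta h)\le R(f)-c\gamma\theta+C\theta^2\qquad(\theta\ge0).$$
Minimizing over $\theta$ gives $\gamma^2\le C\delta(f)$. Since $|e^\top\mu_j|\le2\gamma$, the orthogonal projection $P$ onto the row space of $A$ satisfies
$$\|\mu_j-P\mu_j\|\le C\sqrt{\delta(f)}.\tag{A.10}$$

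*The first step.* We follow the localization method of van de Geer (2008). Return to the original predictors, centered so that $\mathrm EX=0$. Centering is harmless because the intercept is unpenalized. For $h(x)=h_0+\sum_lh_lx_l$, put
$$|h|=\sum_{l=0}^p\|h_l\|,\qquad|h|_S=\sum_{l\in S\cup\{0\}}\|h_l\|\le\sqrt{(s+1)/\kappa}\,\|h\|_2.$$
Set $\zeta=\lambda\sqrt{(s+1)/\kappa}$ and $r_0=8\zeta^2/(c_0\lambda)$. The assumption on $s\lambda^2$ lets us take $\zeta\le c_0/4$.

For $1$-Lipschitz functions $q_i$ and independent random signs, the vector contraction inequality of Maurer (2016) states that
$$\mathrm E\sup_h\sum_i\sigma_iq_i(h(x_i))\le\sqrt2\,\mathrm E\sup_h\sum_{i,m}\sigma_{im}[h(x_i)]_m.$$
Each predictor has class variances at most $1$ and class means bounded by $\Delta_1$. Let $R_n$ be the empirical loss. Symmetrization, this inequality and the sub-Gaussian maximal inequality give
$$\mathrm E\sup_{|h|\le r_0}\big|(R_n-R)(f^*+h)-(R_n-R)(f^*)\big|\le Cr_0\sqrt{\log p/n}.$$
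By Markov's inequality, the supremum is at most $\lambda r_0/4$ with probability at least $1-C/\alpha$.

On this event, suppose that $|h|\le r_0$ and that (5.1) is no larger at $f^*+h$ than at $f^*$. The penalty difference is at least $\lambda(|h|-2|h|_S)$. Together with (A.9), this yields
$$\delta(f^*+h)+\lambda|h|\le\frac{\lambda r_0}4+2\zeta\|h\|_2\le\frac{\lambda r_0}4+\frac{\delta(f^*+h)}2+\frac{2\zeta^2}{c_0}.$$
Thus $|h|\le r_0/2$ and $\delta(f^*+h)\le\lambda r_0$.

If a minimizer $\hat f$ had $|\hat f-f^*|>r_0$, convexity would supply such an $h$ with $|h|=r_0$, a contradiction. Hence
$$\delta(\hat f)\le\lambda r_0\le Cs\lambda^2.\tag{A.11}$$
The assumption on $s\lambda^2$ makes this at most $1$, so (A.10) applies to $\hat f$.

If $\hat a_l=0$, the whitened slope matrix $\hat A\Sigma^{1/2}$ annihilates $\Sigma^{-1/2}e_l$. This vector has length at most $\kappa^{-1/2}$, and its inner product with the $j$th whitened mean is $\beta_{jl}$. Inequalities (A.10) and (A.11) give $|\beta_{jl}|\le C\sqrt s\,\lambda$, which proves (a).

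*The second step.* Condition on the first sample, and again take $\Sigma=I$ and $\mu_1=0$. By affine invariance, LDA on the scores is LDA on $PX$. In class $j$, this vector is normal with mean $P\mu_j$ and identity covariance on a space of dimension at most $d$.

By Chebyshev's inequality, with probability at least $1-C/\alpha^2$, the sample proportions, class means and pooled covariance have errors at most $C\alpha/\sqrt n\le C\sqrt s\,\lambda$. By (A.10) and (A.11), the slope vectors and intercepts of the fitted discriminant functions are then within $\eta=C\sqrt s\,\lambda$ of those of the Bayes discriminants
$$d_j(x)=\mu_j^\top x-\tfrac12\|\mu_j\|^2+\log\pi_j.$$

Fix $i\ne j$. Let $T=d_j(X)-d_i(X)$, and let $D$ be the error in its estimate. When Bayes' rule chooses $j$ and the fitted rule chooses $i$, we have $0\le T\le|D|$. The conditional excess error is then $p_j(X)(1-e^{-T})\le p_j(X)T$. This pair therefore contributes at most
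$$\pi_j\,\mathrm E[\,T1_{\{0\le T\le|D|\}}\mid J=j\,].$$

Given $J=j$, the pair $(T,D)$ is normal. The variable $T$ has a bounded second moment and standard deviation at least $\Delta_0$, and $\mathrm ED^2\le C\eta^2$. Write $D=\theta T+D'$ with $D'$ independent of $T$. Then $\mathrm E(D')^2\le C\eta^2$ and $|\theta|\le C\eta\le1/2$, so the event implies $0\le T\le2|D'|$. Since $T$ has a bounded density, the expectation is at most $C\,\mathrm E(D')^2\le Cs\lambda^2$. Summing over pairs proves (b). ∎
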